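\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\br}{\mathbf r}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}
\begin{document}

\title{Optimal estimation of qubit states from a single superradiant flash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how well the state of $n$ identical qubits can be estimated from the light of their collective spontaneous emission, when a fraction $\eta$ of that light is collected. The qubits may be rotated before they decay, and any measurement on the light is allowed. For squared trace norm loss the local asymptotic minimax risk is $8\mu-4\mu^2+(2\mu-1)/I(\eta)$, where $\mu$ is the larger eigenvalue and $I$ is an explicit sum of digamma functions.

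\noindent
The optimum is reached by inverting the qubits, with heterodyne detection of the leading edge of the flash and homodyne detection of the rest. Since $I(1)=\infty$, spontaneous emission alone is as good as the best joint measurement. Losses affect only the eigenvalue: the eigenvectors can be estimated optimally with efficiencies $\eta_n$ if and only if $n\eta_n\to\infty$.

\noindent
The proof rests on local asymptotic normality for the whole emitted field. The Gaussian limit has infinitely many squeezed modes, which at full inversion are Legendre polynomials.
\end{abstract}

\section{Introduction}

An unknown mixed state of $n$ identical qubits is best estimated by measuring the qubits jointly. If its eigenvalues are $\mu>1/2$ and $1-\mu$, the smallest mean squared error in trace norm is asymptotically $(8\mu-4\mu^2)/n$ \cite{HM,GJK}.

Gu\c{t}\u{a}, Janssens and Kahn \cite{GJK} showed how to attain this value with two couplings to bosonic fields. A rough estimate is used to turn the Bloch vector towards the ground state. The qubits then decay collectively, and heterodyne detection of the light gives the eigenvectors. In their limit model this light is independent of the eigenvalue, which stays in the atoms and is read out by a second, non-demolition coupling. All detectors are ideal.

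We ask what the first coupling can achieve by itself, if one is free to aim the Bloch vector anywhere and only a fraction $\eta$ of the light is collected. Away from the ground state the qubits emit a superradiant flash \cite{Dicke,GH} of order $n$ photons. Its shape depends on the eigenvalue, but the single oscillator approximation of \cite{GJK}, proved for angles below $n^{-1/3}$, no longer describes it.

Theorem \ref{th.main} gives the answer. The best constant, over all rotations and all measurements on the collected light, is
\begin{equation}\label{eq.R}
R_\eta(\mu)=8\mu-4\mu^2+\frac{2\mu-1}{I(\eta)},
\end{equation}
where, with $\psi$ the digamma function and $\nu\ge0$ defined by $\nu(\nu+1)=2(1-\eta)$,
\begin{equation}\label{eq.I}
I(\eta)=\psi\Big(-\frac\nu2\Big)+\psi\Big(\frac{1+\nu}2\Big)-\psi\Big(-\frac12\Big)-\psi(1),\qquad I(1)=\infty .
\end{equation}
It is attained by aiming the Bloch vector close to the \emph{excited} state. Thus with ideal detectors the second coupling is unnecessary. With lossy detectors the excess risk comes entirely from the eigenvalue. Theorem \ref{th.few} sharpens this: an arbitrarily slowly growing number of collected photons suffices to estimate the eigenvectors with the optimal constant, while a bounded number does not even give the rate $1/n$.

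Other continuous time realizations of optimal measurements use couplings designed for the purpose, such as the isotropic spin measurement of \cite{Shojaee} or the ancilla interactions of \cite{Tsang}. The idea that an inverted ensemble is an amplifier which defeats readout noise is that of Koppenh\"ofer, Groszkowski, Lau and Clerk \cite{KGLC}. They read out the atoms, and find by mean field theory and numerics a noise factor of about $2.3$, against the amplifier limit $2$. That the delay and phase of a flash record a small initial tilt is classical \cite{GH}; see \cite{Kersten} for an experiment. Belliardo et al.\ \cite{Belliardo} recover the scaling in $n$ of the quantum Fisher information by homodyne detection of a flash, and \cite{Niehof} infers atom numbers from its mean intensity. The large $n$ limit of the atomic populations is proved in \cite{Malz}, and the dominant modes of the light are studied in \cite{Lemberger,Tziperman}. To our knowledge, no exact optimum over all measurements on a lossy flash was known.

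Section \ref{sec.est} defines the problem. Section \ref{sec.lan} establishes local asymptotic normality (LAN) for the light at all angles other than the two poles, and diagonalizes the limit. The upper pole, where the flash is not Gaussian, is the subject of section \ref{sec.inv}. The measurement is constructed in section \ref{sec.meas} and shown to be optimal in section \ref{sec.opt}. Two longer proofs are placed in the appendices.

\section{State estimation from a single flash}\label{sec.est}

\subsection{The model}

A qubit has ground state $\ket g$ and excited state $\ket e$. We write the Bloch vector of $\rho$ as $\br=r\omega$, where $r=2\mu-1$ and the unit vector $\omega$ has azimuth $\phi$ and polar angle $\theta$, \emph{measured from the ground state}. Then $\|\rho-\rho'\|_1=|\br-\br'|$.

The space of $n$ qubits splits into blocks $\mathcal H_N$ of spin $N/2$. The multiplicity spaces play no role and are omitted. Each block has an eigenbasis $\ket0,\dots,\ket N$ of the excitation number $M$, with $J_-\ket m=\sqrt{m(N-m+1)}\,\ket{m-1}$, and contains the coherent spin states
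\[
\ket{N,\omega}=\big(\cos\tfrac\theta2\,\ket g+e^{i\phi}\sin\tfrac\theta2\,\ket e\big)^{\otimes N}.
\]
The field lives on the Fock space over $L^2(\mathbb R_+)$, with vacuum $\Omega$, photon number $\mathcal N$ and displacements $D(f)=\exp(A^*(f)-A(f))$. For real $f$ its quadratures are $Q(f)=A(f)+A^*(f)$ and $P(f)=i(A^*(f)-A(f))$. Up to the unit of time, the first coupling of \cite{GJK} is the quantum stochastic differential equation \cite{HP}
\begin{equation}\label{eq.qsde}
dU_t=\big(\ell\,dA_t^*-\ell^*dA_t-\tfrac12\ell^*\ell\,dt\big)U_t,\qquad \ell=n^{-1/2}J_- .
\end{equation}

We recall what its solution looks like in terms of emission times. Consider the Markov chain with initial law $(p_m)$ and jumps
\begin{equation}\label{eq.chain}
m\to m-1\quad\text{at rate}\quad m(N-m+1)/n .
\end{equation}
The vector $U_t(\sum_m\sqrt{p_m}\ket m\otimes\Omega)$, as a function of the current level and the emission times, is the square root of the probability density of the path of this chain. In particular $U_t(\varphi\otimes\Omega)\to\ket0\otimes V_N\varphi$ as $t\to\infty$, for an isometry $V_N$ with $\mathcal NV_N=V_NM$.

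We put $\Psi_{N,\omega}=V_N\ket{N,\omega}$, and denote by $\sigma_n(\br)$ the state of the light emitted by $\rho^{\otimes n}$. A beamsplitter of transmissivity $\eta$, with vacuum at its second port, divides the light into a \emph{collected} and a \emph{lost} part.

A \emph{flash protocol} consists, for each $n$, of the following steps.
\begin{enumerate}
\item Measure $\tilde n=o(n)$ of the qubits in any way.
\item Apply one unitary, depending on the result, to each remaining qubit, and let these qubits decay.
\item Perform any measurement on the collected light, depending on the first result, and return an estimate $\hat\rho_n$.
\end{enumerate}
Fix $0<\epsilon<1/2$. As in \cite{GJK}, the figure of merit is the local maximum risk
\[
\mathcal R(\rho_0)=\limsup_{n\to\infty}\ \sup_{\|\rho-\rho_0\|_1\le n^{-1/2+\epsilon}}n\,\E\|\hat\rho_n-\rho\|_1^2 .
\]
For an estimate $\hat\omega_n$ of the direction alone, $\mathcal R_{\rm dir}(\rho_0)$ is defined in the same way with the loss $r^2|\hat\omega_n-\omega|^2$. We always assume that $\rho_0$ has $1/2<\mu<1$.

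\subsection{Local parameters and localization}

Around a reference vector $\br_n$ we write Bloch vectors as $\br_n+u/\sqrt n$. Here $u_1,u_2,u_3$ are the polar, azimuthal and radial components, and $u_\perp=u_1+iu_2$. At the poles any transverse frame may be used. Throughout, $\zeta$ is a centered Gaussian vector with covariance $\mathrm{diag}(1-r,\,1-r,\,1-r^2)$.

We use LAN for qubits in the following form.

\begin{lemma}[\cite{GK}, {\cite[Appendix A]{GJK}}]\label{lem.mix}
Let $|\br_n|\to r\in(0,1)$ and $u_n\to u$. Up to $o(1)$ in trace norm, the state of $n$ qubits with Bloch vector $\br_n+u_n/\sqrt n$ equals $\E\proj{N,\omega}$. Here $\omega$ is the direction of $\br_n+(u_1+\zeta_1,u_2+\zeta_2,0)/\sqrt n$, and $N$ is the block label nearest to $n|\br_n|+\sqrt n(u_3+\zeta_3)$.
\end{lemma}

Indeed, it is shown there that the block weights obey a local central limit theorem, and that the block states converge to a displaced thermal state of mean occupation $(1-r)/2r$. That state is the mixture of the coherent vectors of amplitude $(u_\perp+\zeta_\perp)/2\sqrt r$, which are the limits of the vectors $\ket{N,\omega}$.

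The next lemma reduces upper bounds to bounded local parameters.

\begin{lemma}\label{lem.loc}
Let $R$ be continuous on $(0,1)$. Suppose that for all $B,\delta>0$ and every compact $\mathcal K\subset(0,1)$ there are a direction $\omega_*$ and measurements on the collected light, depending on $n$ and on a number $\tilde r_n$, with outcomes $|\hat u|\le B$, such that
\[
\limsup_n\E|\hat u-u_n|^2\le R(r)+\delta
\]
whenever the Bloch vector is $\tilde r_n\omega_*+u_n/\sqrt n$, with $\tilde r_n\to r\in\mathcal K$, $|u_n|\le B$ and $u_n$ convergent. Then a single flash protocol has $\mathcal R(\rho_0)\le R(|\br_0|)$ for all $\rho_0$. The same holds for $\mathcal R_{\rm dir}$, with $u_\perp$ in place of $u$ in the loss.
\end{lemma}

\begin{proof}
Measure each Pauli matrix on $\delta n/3$ qubits, let $\tilde\br$ be the vector of averages, and rotate it to the direction $\omega_*$. The local parameter $u$ of the other $(1-\delta)n$ qubits has $\E|u|^4\le C\delta^{-2}$. Correct $\tilde\br$ by the outcome $\hat u$. The event $|u|>B$ contributes at most $C\,\E(|u|^2;|u|>B)$ to either rescaled risk, which is below $\delta$ for large $B$. On the complement the hypothesis applies, uniformly by compactness. Hence for large $n$ the rescaled risk is at most $(R(r)+3\delta)/(1-\delta)$, uniformly for $r\in\mathcal K$. Finally let $\delta\to0$ and $\mathcal K\uparrow(0,1)$ sufficiently slowly with $n$.
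\end{proof}

\section{Local asymptotic normality for the emitted light}\label{sec.lan}

\subsection{Convergence to a Gaussian model}

For $0<\theta<\pi$ let $\theta_t$ solve the mean field equation $\dot\theta_t=-\frac r2\sin\theta_t$ with $\theta_0=\theta$. Writing $c_t=\cos\theta_t$, $s_t=\sin\theta_t$ and $x_0=\artanh c_0$, we have $c_t=\tanh(x_0+rt/2)$. The classical pulse is
\[
\alpha_\br(t)=\tfrac r2e^{i\phi}s_t=\tfrac r2e^{i\phi}\sech(x_0+rt/2),\qquad\|\alpha_\br\|^2=r\sin^2(\theta/2).
\]
It is convenient to use $c=c_t$ as the clock. Since $dc=\frac r2s_t^2\,dt$, the map
\begin{equation}\label{eq.clock}
F\longmapsto\sqrt{r/2}\;s_tF(c_t)
\end{equation}
is a unitary from $L^2[c_0,1]$ to $L^2(\mathbb R_+)$, and we use it to label modes by functions of $c$.

For $\phi=0$ the pulse is the constant function $\sqrt{r/2}$. The map $\br\mapsto\alpha_\br$ is continuously differentiable in $L^2$, and its derivative in the direction $u$ is
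\begin{equation}\label{eq.der}
\dot\alpha_u=\frac1{\sqrt{2r}}\Big[\frac{u_1c+iu_2}{s_0}+u_3\big(G(c)+x_0c\big)\Big],\qquad G(c):=1-c\artanh c .
\end{equation}
The fluctuations are described by the operators
\[
T_QF(c)=F(c)-\frac2{1-c^2}\int_c^1vF(v)\,dv,\qquad T_PF(c)=F(c)-\frac{2c}{1-c^2}\int_c^1F(v)\,dv ,
\]
which do not depend on $\br$, and by the quadratic forms
\begin{equation}\label{eq.cov}
\begin{split}
\Sigma_Q(F)&=\frac2{s_0^2}\Big(\int_{c_0}^1cF\,dc\Big)^2+\int_{c_0}^1(T_QF)^2dc,\\
\Sigma_P(F)&=\frac2{s_0^2}\Big(\int_{c_0}^1F\,dc\Big)^2+\int_{c_0}^1(T_PF)^2dc .
\end{split}
\end{equation}
These forms are bounded on $L^2[c_0,1]$ by Hardy's inequality.

\begin{proposition}\label{prop.pure}
There are unit vectors $\Phi_\br$ of the field, continuous in $\br$, such that with $\br=(N/n)\omega$
\[
\|\Psi_{N,\omega}-D(\sqrt n\,\alpha_\br)\Phi_\br\|=O(N^{-1/2}),
\]
uniformly for $(r,\theta)$ in compact subsets of $(0,1]\times(0,\pi)$. For $\phi=0$ and real $F,H$,
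\begin{equation}\label{eq.char}
\langle\Phi_\br,D(F+iH)\Phi_\br\rangle=\exp\big(-\tfrac12\Sigma_P(F)-\tfrac12\Sigma_Q(H)\big).
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app.pure}. For mixed states we obtain a Gaussian shift model.

\begin{theorem}\label{th.lan}
Let $\br_n\to\br$ with $0<r<1$, $0<\theta<\pi$ and $\phi=0$, and let $u_n\to u$. Then in trace norm
\[
D(\sqrt n\,\alpha_{\br_n})^*\,\sigma_n(\br_n+u_n/\sqrt n)\,D(\sqrt n\,\alpha_{\br_n})\longrightarrow\E\,D(\dot\alpha_{u+\zeta})\proj{\Phi_\br}D(\dot\alpha_{u+\zeta})^* .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem.mix}. For fixed $\zeta$ we have $(N/n)\omega=\br_n+(u+\zeta)/\sqrt n+O(1/n)$, so that $\sqrt n(\alpha_{(N/n)\omega}-\alpha_{\br_n})\to\dot\alpha_{u+\zeta}$. The claim follows from Proposition \ref{prop.pure}, strong continuity of $D$ and dominated convergence.
\end{proof}

\subsection{The normal modes of the flash}

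In this subsection norms and inner products are those of $L^2[-1,1]$. Let $L_k$ be the orthonormal Legendre polynomials, and put
\[
F_k=\langle L_k,F\rangle,\qquad K=k(k+1),\qquad\lambda_k=\frac K{K-2}=\frac{k(k+1)}{(k-1)(k+2)}\quad(k\ne1).
\]

\begin{lemma}\label{lem.leg}
We have $T_Q1=0$ and $T_Pc=0$. Moreover
\[
\|T_QF\|^2=\sum_{k\ge2}\lambda_kF_k^2\quad\text{if }F_1=0,\qquad\|T_PF\|^2=\sum_{k\ge2}\lambda_k^{-1}F_k^2\quad\text{if }F_0=0 .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Legendre's equation $((1-c^2)L_k')'=-KL_k$ gives
\[
\int_c^1L_k=\frac{(1-c^2)L_k'}K\quad(k\ge1),\qquad\int_c^1vL_k(v)\,dv=\frac{(1-c^2)(cL_k'-L_k)}{K-2}\quad(k\ne1).
\]
Let $F$ be a polynomial with $F_0=0$. Then $H(c)=\int_c^1F$ vanishes at $\pm1$, and integration by parts yields
\[
\|T_PF\|^2=\int\Big(H'+\frac{2cH}{1-c^2}\Big)^2=\|F\|^2-2\int\frac{H^2}{1-c^2}=\sum_{k\ge1}\Big(1-\frac2K\Big)F_k^2,
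\]
since $\int(1-c^2)L_k'L_l'=K\delta_{kl}$. For $k\ge2$, both $KT_PL_k$ and $(K-2)T_QL_k$ equal $KL_k-2cL_k'$. Thus $T_QL_k=\lambda_kT_PL_k$, which gives the other identity for polynomials. Both identities extend by density, because $T_Q$ and $T_P$ are continuous from $L^2$ to $L^2_{\rm loc}(-1,1)$.
\end{proof}

{\bf Remark.} As $\theta\to\pi$ the modes $L_k$ with $k\ge2$ become independent squeezed vacua, with variances $\lambda_k$ and $1/\lambda_k$. The mode $L_0$ carries the sharp photon number and the uncertain phase of the flash, and $L_1$ carries its uncertain delay.

By \eqref{eq.der} the eigenvalue enters through the even function $G$. It solves $((1-c^2)G')'=-2G$, and $(1-c^2)G'\to\mp1$ as $c\to\pm1$. Green's identity gives $(K-2)G_k=-L_k(1)-L_k(-1)$, whence
\[
G_k^2=\frac{2(2k+1)}{(K-2)^2}\quad(k\text{ even}),\qquad\int_{-1}^1G=1 .
\]
The two variational problems below will give the upper and the lower bound on the risk.

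\begin{lemma}\label{lem.var}
Let $\tau=(1-\eta)/\eta$. Then
\begin{align}
\inf\big\{\|T_QF\|^2+\tau\|F\|^2:\ \langle F,c\rangle=0,\ \langle F,G\rangle=1\big\}&=2/I(\eta),\label{eq.primal}\\
\min\big\{\|T_P(G-W)\|^2+\tau^{-1}\|W\|^2:\ \textstyle\int W=1\big\}&=I(\eta)/2\qquad(\eta<1).\label{eq.dual}
\end{align}
Both values are approached by functions with compact support in $(-1,1)$.
\end{lemma}

\begin{proof}
For $\eta=1$ take $F=1$. For $\eta<1$ both problems are diagonal by Lemma \ref{lem.leg}. Recalling that $\lambda_0=0$, their values are $1/Z$ and $Z$, where
\[
Z=\sum_{k\text{ even}}\frac{G_k^2}{\lambda_k+\tau}=\sum_{k\text{ even}}\Big[\frac{2k+1}{K-2}-\frac{2k+1}{K-\nu(\nu+1)}\Big].
\]
The bracket equals $\frac1{k-1}+\frac1{k+2}-\frac1{k-\nu}-\frac1{k+\nu+1}$, so the series for $\psi$ gives $2Z=I(\eta)$. Each functional is continuous on its constraint set, which is a closed affine space of finite codimension. Compactly supported functions are dense in such a space.
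\end{proof}

\section{Time evolution of an inverted ensemble}\label{sec.inv}

Near $\theta=\pi$ the flash is started by quantum noise, and Proposition \ref{prop.pure} does not apply. We follow the atoms until they have left the pole. Label directions by $w=e^{-i\phi}\cot(\theta/2)$, and let $\Pi_w=\proj{N,\omega}$.

\begin{lemma}\label{lem.amp}
Let $N/n\to r>0$, $w_0\to0$ and $\kappa=(N+2)/2n$. Let $t_n\to\infty$ satisfy $e^{\kappa t_n}(|w_0|+n^{-1/2})\le\beta$. If the atoms start in $\Pi_{w_0}$, their state at time $t_n$ is within $C_r\beta^2$ in trace norm of $\E\,\Pi_w$, where
\[
w=e^{\kappa t_n}\big(w_0+Y_n/\sqrt n\big).
\]
Here $\E|Y_n|^2\le n/N$, and $Y_n$ converges in law to a centered circular Gaussian $Y$ with $\E|Y|^2=1/r$.
\end{lemma}

\begin{proof}
We use the diffusion equation of Narducci, Coulter and Bowden \cite{NCB} (see also \cite{Bostan}), which we rederive in the coordinate $w$. On $v_w=(\ket e+w\ket g)^{\otimes N}$ we have $J_-v_w=\partial v_w$ and $J_+v_w=(Nw-w^2\partial)v_w$. Let $\mathcal L$ be the generator of the reduced dynamics. Then $n\mathcal L$ acts on $\proj{v_w}$ as
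\[
\partial\bar\partial+\tfrac12w^2\partial^2+\tfrac12\bar w^2\bar\partial^2-\tfrac{N-2}2(w\partial+\bar w\bar\partial)-N .
\]
Substituting $\proj{v_w}=(1+|w|^2)^N\Pi_w$ gives
\[
\mathcal L\Pi_w=\Big[\tfrac1n\big(\partial\bar\partial+\tfrac12w^2\partial^2+\tfrac12\bar w^2\bar\partial^2\big)+\kappa(w\partial+\bar w\bar\partial)\Big]\Pi_w .
\]
The bracket is elliptic for $|w|<1$. Choose a smooth compactly supported $\chi$ with $|\chi|\le1/2$ and $\chi(w)=w^2$ for $|w|\le1/2$. Let $w_t$ be the diffusion with drift $\kappa w$ and brackets $d\langle w,\bar w\rangle=dt/n$, $d\langle w,w\rangle=\chi(w)\,dt/n$. Then $w_t=e^{\kappa t}(w_0+Y(t)/\sqrt n)$, where $Y(t)$ is a martingale with
\[
d\langle Y,\bar Y\rangle=e^{-2\kappa t}dt,\qquad d\langle Y,Y\rangle=e^{-2\kappa t}\chi(w_t)\,dt .
\]
By It\^o's formula, $e^{(t_n-t)\mathcal L}\Pi_{w_t}$ is a martingale until $|w_t|$ reaches $1/2$. By Doob's inequality this happens before $t_n$ with probability at most $C_r\beta^2$, which proves the first claim. For fixed $t$ we have $w_t\to0$ in probability. Hence $\langle Y,Y\rangle_{t_n}\to0$ and $\langle Y,\bar Y\rangle_{t_n}\to1/r$, and the martingale central limit theorem applies to $Y_n=Y(t_n)$.
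\end{proof}

Once $w$ is macroscopic it can be read from a small amount of light. Since $x_0=\log|w|$,
\begin{equation}\label{eq.gamma}
\Gamma_r(w):=\int_0^1\alpha_{r\omega}(t)\,dt=2e^{i\phi}\big(\arctan(e^{r/2}|w|)-\arctan|w|\big).
\end{equation}
The modulus is strictly increasing for $|w|\le1/2$, so $\Gamma_r$ has a continuous inverse on the image of that disc. Suppose the atoms start in $\Pi_w$ with $0<|w|\le1/2$, and we heterodyne the mode $1_{[0,1]}$ of a fraction $\eta_n$ of the light. By Proposition \ref{prop.pure} the outcome is
\begin{equation}\label{eq.z}
z=\sqrt{n\eta_n}\;\Gamma_{N/n}(w)+O_{\mathbb P}(1),
\end{equation}
locally uniformly in $w$. It determines $w$ consistently whenever $n\eta_n\to\infty$.

\section{The measurement in the field}\label{sec.meas}

We verify the hypothesis of Lemma \ref{lem.loc} for a fixed efficiency $\eta$. Given $B,\delta,\mathcal K$, choose $F$ admissible in \eqref{eq.primal}, within $\delta$ of the infimum, and supported in $[c_1,1]$ with $-1<c_1<0$. Aim at $\omega_*=(\theta,0)$, with $-1<c_0<c_1$. Modes are defined by \eqref{eq.clock} with $\tilde r_n$ in place of $r$, and the known mean field is subtracted from all outcomes. The two measurements below occupy disjoint time intervals. We first compute their errors in the limit model of Theorem \ref{th.lan}.

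\subsection{Heterodyne detection of the leading edge}

While $c_t<c_1$ we heterodyne the mode $H=1_{[c_0,c_1]}$. The outcomes $X_1,X_2$ are $\sqrt\eta\,Q(H)$ and $\sqrt\eta\,P(H)$, each with added vacuum noise of variance $(2-\eta)\|H\|^2$. Put
\[
g_1=\int cH,\qquad g_2=\int H,\qquad\hat u_i=\sqrt{\frac r{2\eta}}\,\frac{s_0X_i}{g_i}\quad(i=1,2).
\]
As $\theta\to\pi$ both $g_i$ have nonzero limits. By \eqref{eq.der}, the mean of $\hat u_i$ given $\zeta$ is $u_i+\zeta_i+O(s_0(1+|x_0|)|u_3+\zeta_3|)$, and $s_0x_0\to0$.

As $c\to-1$, $|T_QH|$ and $|T_PH|$ behave like $|g_1|/(1+c)$ and $|g_2|/(1+c)$. Since $s_0^2\sim2(1+c_0)$, the two terms of each form in \eqref{eq.cov} are asymptotically equal, and
\[
s_0^2\,\Sigma_Q(H)/g_1^2\to4,\qquad s_0^2\,\Sigma_P(H)/g_2^2\to4 .
\]
The vacuum noise is multiplied by $s_0^2$ and disappears. Therefore
\begin{equation}\label{eq.up1}
\E(\hat u_i-u_i)^2\longrightarrow(1-r)+2r=2\mu\qquad(\theta\to\pi),
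\end{equation}
uniformly for $|u|\le B$ and $r\in\mathcal K$.

\subsection{Homodyne detection of the rest}

For $c_t\ge c_1$ we measure the quadrature $Q$ and integrate against $F$. The outcome $X_3$ is $\sqrt\eta\,Q(F)$ with added noise of variance $(1-\eta)\|F\|^2$. Put $\hat u_3=\sqrt{r/2\eta}\,X_3$.

Because $\langle F,c\rangle=0$ and $\langle F,G\rangle=1$, the mean of $\hat u_3$ given $\zeta$ is $u_3+\zeta_3$, and the first term of $\Sigma_Q(F)$ vanishes. Thus
\begin{equation}\label{eq.up2}
\E(\hat u_3-u_3)^2\le1-r^2+\frac r2\big(\|T_QF\|^2+\tau\|F\|^2\big)\le1-r^2+\frac r{I(\eta)}+\frac\delta2 .
\end{equation}
Note that $4\mu+1-r^2=8\mu-4\mu^2$. So we can fix $\theta$ close enough to $\pi$ that the total error is at most $R_\eta(\mu)+\delta$.

Finally project $\hat u$ on the ball of radius $B$. This does not increase the error, and it makes the loss bounded. The modes depend continuously on $\tilde r_n$, so by Theorem \ref{th.lan} the risk for $n$ qubits converges to that of the limit model. Lemma \ref{lem.loc} now gives a flash protocol with $\mathcal R(\rho_0)\le R_\eta(\mu)$ for all $\rho_0$.

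\section{Asymptotic optimality}\label{sec.opt}

\subsection{Fixed efficiency}

\begin{theorem}\label{th.main}
Let $0<\eta\le1$, and let $R_\eta$ be given by \eqref{eq.R} and \eqref{eq.I}. Every flash protocol satisfies
\[
\mathcal R(\rho_0)\ge R_\eta(\mu)
\]
at every state $\rho_0$ with larger eigenvalue $\mu\in(1/2,1)$. The protocol of section \ref{sec.meas} attains equality at all these states.
\end{theorem}

The lower bound requires that flashes from nearby blocks be hard to distinguish at every angle, including the poles. Let $\varsigma_{N,\theta}$ be the collected part of $\Psi_{N,(\theta,0)}$, and let $\Fid(\varsigma,\varsigma')=\|\sqrt\varsigma\sqrt{\varsigma'}\|_1$. The following lemma is proved in Appendix \ref{app.fid}.

\begin{lemma}\label{lem.fid}
Let $\eta<1$. There is a bounded function $b$ on $[0,\pi]$, vanishing at both ends, with the following property. If $N/n\to r\in(0,1)$, $(N'-N)/\sqrt n\to h>0$, $\theta_n\to\theta\in[0,\pi]$ and $\theta_n'=\theta_n+b(\theta)h/(r\sqrt n)$, then
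\[
\liminf_n\Fid(\varsigma_{N,\theta_n},\varsigma_{N',\theta_n'})\ge\exp\big(-h^2I(\eta)/8r\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th.main}]
Only the lower bound remains. Give the local parameter around $\br_0$ the prior density $\pi_B(u)=B^{-3}\varphi(u/B)^2$, where $\varphi\ge0$ is smooth, radial and supported in the unit ball. We may assume $|\hat u|\le B$. The maximum risk dominates the Bayes risk, which is the sum of a transverse part $R_\perp$ and a radial part $R_3$.

\emph{The transverse part.} This bound holds for every measurement on $\rho^{\otimes n}$. It is the Yuen--Lax bound \cite{YL} in van Trees form \cite{GL}. Let $p_u$ be the density of the outcome and $\partial=\partial_1+i\partial_2$. Orient the frame so that $\partial\rho=n^{-1/2}\ket+\langle-|$, where $\ket\pm$ are the eigenvectors of $\rho_0$ for $\mu$ and $1-\mu$. The Cauchy--Schwarz inequality and $\Tr\partial\rho=0$ give
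\[
\int|\partial p_u|^2/p_u\le n\Tr\big((\partial\rho)^*\rho^{-1}\partial\rho\big)=1/\mu+o(1).
\]
Integration by parts gives $\iint\overline{(\hat u_\perp-u_\perp)}\,\partial(\pi_Bp_u)=2$. By Cauchy--Schwarz again,
\begin{equation}\label{eq.low1}
R_\perp\ge\frac4{1/\mu+CB^{-2}+o(1)} .
\end{equation}

\emph{The radial part.} The law of the first stage result differs from its law under $\rho_0$ by $O(B\sqrt{\tilde n/n})=o(1)$ in total variation. As the loss is bounded, we may treat that result as independent of $u$, and fix a nearly best value of it. The rotation is then deterministic. We write $n$ for $n-\tilde n$, and pass to a subsequence along which the polar angle of the rotated $\br_0$ tends to some $\theta\in[0,\pi]$.

Put $v=1-r^2+r/I(\eta)$. For $h>0$ let $h_1=hr/(I(\eta)v)$, and compare $u$ with $u'=u+(b(\theta)h_1,0,h)$. If $\eta=1$ we take $h_1=0$ and $u'=u+(0,0,h)$, and Lemma \ref{lem.fid} is not needed.

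In the two mixtures given by Lemma \ref{lem.mix}, pair the terms with the same $\zeta_\perp$ and with $N'-N$ equal to the even integer nearest to $h_1\sqrt n$. The affinity $\sum\sqrt{p(N)p'(N')}$ of the paired weights tends to $\exp(-(h-h_1)^2/8(1-r^2))$. The paired directions are related as in Lemma \ref{lem.fid}, up to a common azimuth and a negligible error $O(1/n)$. By joint concavity of the fidelity and Fatou's lemma, the collected states at $u$ and $u'$ have limiting fidelity at least
\[
\exp\Big(-\frac{(h-h_1)^2}{8(1-r^2)}-\frac{h_1^2I(\eta)}{8r}\Big)=e^{-h^2/8v},
\]
where the second term is absent for $\eta=1$.

Consider the joint densities $f=\pi_B(u)p_u$ and $f'=\pi_B(u')p_{u'}$. Their affinity $\mathcal A=\iint\sqrt{ff'}$ satisfies $\liminf\mathcal A\ge a_Be^{-h^2/8v}$. Here $a_B\to1$ as $B\to\infty$, uniformly in $\theta$, because $b$ is bounded. With $y=\hat u_3-u_3-h/2$ we have $\iint y(f'-f)=h$, so
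\[
h^2\le\iint(\sqrt{f'}-\sqrt f)^2\iint y^2(\sqrt{f'}+\sqrt f)^2\le2(1-\mathcal A)(4R_3+h^2).
\]
Letting $n\to\infty$, then $B\to\infty$, then $h\to0$ gives $R_3\ge v$ in the limit. Adding \eqref{eq.low1} gives $4\mu+v=R_\eta(\mu)$.
\end{proof}

{\bf Remark.} The term $k=0$ of $I(\eta)$ is $\eta/(1-\eta)$, which corresponds to the total photon count. The other terms come from the shape of the pulse. Numerically $I(1/2)\approx1.59$ and $I(1/10)\approx0.248$. At $\mu=3/4$ the risks for $\eta=1,\,1/2,\,1/10$ are $3.75,\ 4.07,\ 5.77$. The best ideal separate measurements give $(2+\sqrt{1-r^2})^2\approx8.21$ \cite{GM}.

{\bf Remark.} If heterodyne detection is used throughout, $\tau$ in \eqref{eq.up2} becomes $(2-\eta)/\eta$ and the same estimator achieves $R_{\eta/2}$. For an ideal heterodyne detector, $\nu=(\sqrt5-1)/2$.

\subsection{Vanishing efficiency}

By \eqref{eq.low1}, applied to $\hat u_\perp=r\sqrt n\,\hat\omega_\perp$, every sequence of measurements on the qubits has $\mathcal R_{\rm dir}(\rho_0)\ge4\mu$. We now find how little light is needed to attain this value.

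\begin{theorem}\label{th.few}
Let the efficiency be $\eta_n$. If $n\eta_n\to\infty$, a flash protocol which heterodynes a single mode has $\mathcal R_{\rm dir}(\rho_0)=4\mu$ for all $\rho_0$ with $1/2<\mu<1$. Otherwise every flash protocol has $\mathcal R_{\rm dir}(\rho_0)=\infty$ at all these states.
\end{theorem}

\begin{proof}
Suppose $n\eta_n\to\infty$. We use Lemma \ref{lem.loc}, aiming at $\theta=\pi$. In Lemma \ref{lem.mix} the initial direction is then $w_0=(u_\perp+\zeta_\perp+o(1))/(2r\sqrt n)$, for a suitable transverse frame. Define $t_n$ by $e^{\tilde r_nt_n/2}=\beta\sqrt n$. For fixed $\zeta$ we have $(\kappa-\tilde r_n/2)t_n\to0$.

Apply Lemma \ref{lem.amp} with $\beta(2+|u_\perp+\zeta_\perp|/2r)$ in place of $\beta$, and average over $\zeta$. Up to an error $O(\beta^2)+o(1)$, with constant depending on $B$ and $\mathcal K$, the atoms at time $t_n$ are in a mixture of states $\Pi_w$ with
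\[
2rw/\beta\ \Longrightarrow\ u_\perp+\zeta_\perp+2rY .
\]
Heterodyne the mode $1_{[t_n,t_n+1]}$, and let $\hat w$ minimize $|\Gamma_{\tilde r_n}(w)-z/\sqrt{n\eta_n}|$ over $|w|\le1/2$. By \eqref{eq.z}, $\hat w-w\to0$ in probability on the event $|w|\le1/2$, whose complement has probability $O(\beta^2)+o(1)$. Let $\hat u_\perp$ be the projection of $2\tilde r_n\hat w/\beta$ on the disc of radius $B$. Its limiting risk is at most
\[
\E|\zeta_\perp+2rY|^2+O(\beta^2)=2(1-r)+4r+O(\beta^2)=4\mu+O(\beta^2).
\]
Taking $\beta$ small proves the first claim.

Now suppose $n\eta_n\le C$ along a subsequence. Take the uniform prior on $|u|\le B$, truncate the rescaled loss at $B$, and make the rotation deterministic as above. Let $y/\sqrt n$ be the distance from the rotated $\br_0$ to the polar axis, and let $\Theta$ be the rotation about that axis through $\vartheta=\sqrt B/(B+y)$.

The map $\Theta$ preserves volume and the length of the Bloch vector. In local units it moves each point of the ball by at most $\sqrt B$. It moves by at least $\sqrt B/20$ the points at distance $(B+y)/10$ or more from the axis, and these fill over $3/4$ of the ball. For large $B$, at least half of the ball therefore consists of such points whose image is also in the ball.

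On the collected light $\Theta$ acts as $e^{i\vartheta\mathcal N}$. The mean photon number is at most $C$, and $|e^{ix}-1|^2\le2|x|$. So the state changes by at most $2\sqrt{2C\vartheta}=O(B^{-1/4})$ in trace norm. Averaging the two-point testing bound over the pairs $(\br,\Theta\br)$ shows that the Bayes risk is at least a fixed positive multiple of $B$. Since $B$ is arbitrary, $\mathcal R_{\rm dir}(\rho_0)=\infty$.
\end{proof}

\section{Conclusions}

The light of one collective decay contains everything needed for optimal qubit estimation, provided that the qubits are first inverted. The leading edge of the flash gives the eigenvectors, and amplification makes this part insensitive to losses. The body of the flash gives the eigenvalue, and here losses add exactly $(2\mu-1)/I(\eta)$ to the risk.

The lower bound concerns one rotation followed by one flash, under the ideal dynamics \eqref{eq.qsde}. It does not cover feedback on the atoms or repeated flashes. In the upper bound the aiming angle approaches $\pi$ at an unspecified slow rate, and we have not determined the best angle for a given $n$.

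\appendix

\section{Appendix: Proof of Proposition \ref{prop.pure}}\label{app.pure}

We combine Hepp's moving frame \cite{Hepp} with a comparison of solutions in the spirit of \cite{GJK}. Changing $\phi$ multiplies $\Psi_{N,\omega}$ by $e^{i\phi\mathcal N}$, so we take $\phi=0$. Constants are uniform on the compact sets in the statement.

\emph{The moving frame.} Let $O_\theta=\exp(\frac\theta2(J_+-J_-))$, so that $\ket{N,\omega}=O_\theta\ket0$. Put
\[
\xi_t^N=O_{\theta_t}^*\,D(-\sqrt n\,\alpha1_{[0,t]})\,U_t\big(\ket{N,\omega}\otimes\Omega\big).
\]
By the quantum It\^o formula, the displacement replaces $\ell$ by $\ell-\sqrt n\,\alpha(t)$ in \eqref{eq.qsde} and adds the drift $\frac12\alpha(t)(J_--J_+)$. The rotation adds the drift $\frac12\dot\theta_t(J_--J_+)$. These drifts cancel, since $\dot\theta_t=-\alpha(t)$. Moreover
\[
O_\theta^*J_-O_\theta=\tfrac12\sin\theta\,(N-2M)+\tfrac{1+\cos\theta}2J_--\tfrac{1-\cos\theta}2J_+ .
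\]
Embed $\mathcal H_N$ in the lowest levels of an oscillator, with $M=a^*a$, and put $a_N=(1-M/N)_+^{1/2}a$. Then $\xi^N_t$ solves \eqref{eq.qsde}, starting from $\ket0\otimes\Omega$, with the bounded coupling
\[
\ell_N=\sqrt r\big(\tfrac{1+c_t}2a_N-\tfrac{1-c_t}2a_N^*\big)-n^{-1/2}s_t\min(M,N).
\]

\emph{The limit system.} Let $q=a+a^*$ and $p=i(a^*-a)$. Let $\xi_t$ be the solution with the coupling
\[
\ell_\infty=\sqrt r\big(\tfrac{1+c_t}2a-\tfrac{1-c_t}2a^*\big)=\tfrac{\sqrt r}2(c_tq+ip).
\]
This is a linear quantum system \cite{GZ}. Its state is a centered Gaussian vector, and its Heisenberg equations are
\begin{align*}
dq&=-\tfrac r2c_tq\,dt-\sqrt r\,dQ, & dQ^{\rm out}&=dQ+\sqrt r\,c_tq\,dt,\\
dp&=-\tfrac r2c_tp\,dt-\sqrt r\,c_t\,dP, & dP^{\rm out}&=dP+\sqrt r\,p\,dt .
\end{align*}
The variances of $q$ and $p$ obey $\dot v_q=r(1-c_tv_q)$ and $\dot v_p=r(c_t^2-c_tv_p)$. Since $\theta_t=O(e^{-rt/2})$, the mean $\langle M\rangle=(v_q+v_p-2)/4$ decays exponentially. All moments of $M$ are bounded in time by Gaussianity, and $\langle M^4\rangle^2\le\langle M\rangle\langle M^7\rangle$. Hence
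\begin{equation}\label{eq.decay}
\theta_t+\|M^2\xi_t\|\le Ce^{-t/C}.
\end{equation}
In particular $\|\ell_\infty\xi_t\|$ and $\|\ell_\infty^*\ell_\infty\xi_t\|$ decay exponentially, and $\xi_t$ converges to a vector of the form $\ket0\otimes\Phi_\br$.

To find the covariance, note that $\dot s_t=-\frac r2c_ts_t$. Put $d\mathsf B_c=\sqrt{r/2}\,s_t\,dQ$, which is a standard white noise in the clock $c$. Then $d(q/s)=-\sqrt2\,d\mathsf B_c/(1-c^2)$, and for $F$ vanishing near $c=1$,
\[
Q^{\rm out}(F)=\int F\,d\mathsf B+\sqrt2\int cF\,\frac qs\,dc=\frac{\sqrt2\,q_0}{s_0}\int_{c_0}^1cF\,dc+\int_{c_0}^1T_QF\,d\mathsf B .
\]
In the same way $P^{\rm out}(F)=(\sqrt2\,p_0/s_0)\int F\,dc+\int T_PF\,d\mathsf B'$, with $\mathsf B'$ built from $P$. Taking vacuum expectations gives \eqref{eq.char}, which extends to all modes by continuity.

\emph{The error.} Put $\Delta=\ell_N-\ell_\infty$ and $\varepsilon_t=\xi_t^N-\xi_t$. The It\^o formula gives
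\[
\frac d{dt}\|\varepsilon_t\|^2=\|\Delta\xi_t\|^2+\mathrm{Re}\big\langle\varepsilon_t,(\ell_N^*\Delta-\Delta^*\ell_\infty)\xi_t\big\rangle .
\]
All these operators are tridiagonal in the number basis. In column $m$, the entries of $\Delta$ and $\Delta^*$ are $O(m/\sqrt N)$, and those of $\ell_N^*$ and $\ell_\infty$ are $O(\sqrt{m+1})$. Also $\|\ell_\infty\ket0\|=O(\theta_t)$. By \eqref{eq.decay},
\[
\|\Delta\xi_t\|+\|\ell_N^*\Delta\xi_t\|+\|\Delta^*\ell_\infty\xi_t\|\le CN^{-1/2}e^{-t/C}.
\]
Integrating gives $\sup_t\|\varepsilon_t\|\le CN^{-1/2}$, and letting $t\to\infty$ gives the stated bound.

Finally, regard $n=N/r$ as a real parameter in \eqref{eq.qsde}. For fixed $N$ the vector $D(-\sqrt n\,\alpha_\br)\Psi_{N,\omega}$ is continuous in $\br$. Hence so is its locally uniform limit $\Phi_\br$. \qed

\section{Appendix: Proof of Lemma \ref{lem.fid}}\label{app.fid}

Let $\Psi,\Psi'$ be the two vectors of the emitted light, with the vacuum of the second beamsplitter port understood. By Uhlmann's theorem the fidelity of the collected parts is at least $|\langle\Psi',E\Psi\rangle|$, for any contraction $E$ on the lost light. Optimizing over such operations is the method of \cite{Escher}.

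\subsection{Between the poles}

Let $0<\theta<\pi$, and let $\alpha,\alpha'$ be the two classical pulses. If $\sqrt n(\theta_n'-\theta_n)\to bh/r$ for some $b$, then by \eqref{eq.der}
\begin{equation}\label{eq.shift}
\sqrt n(\alpha'-\alpha)\to\frac h{\sqrt{2r}}(G+\gamma c),\qquad\gamma=x_0+b/s_0 .
\end{equation}
For real $W\in L^2[-1,1]$ let $f_\theta$ be the mode which corresponds under \eqref{eq.clock} to the restriction of $hW/\sqrt{2r(1-\eta)}$. Take $E=D(f_\theta)$ on the lost light. Before the beamsplitter, this displaces the emitted light by $\sqrt{1-\eta}\,f_\theta$ and the vacuum port by $-\sqrt\eta\,f_\theta$. All displacements are real, so they commute. Proposition \ref{prop.pure} gives
\[
\langle\Psi',E\Psi\rangle\to\exp\Big(-\frac{h^2}{4r}\Big[\Sigma_P(G+\gamma c-W)+\tau^{-1}\int_{c_0}^1W^2\Big]\Big).
\]
Suppose that
\begin{equation}\label{eq.bdry}
\int_{c_0}^1(G+\gamma c-W)\,dc=0 .
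\end{equation}
Then the first term of $\Sigma_P$ vanishes. Using $T_Pc=0$ and enlarging the integrals to $[-1,1]$, we see that the limit is at least
\begin{equation}\label{eq.overlap}
\exp\Big(-\frac{h^2}{4r}\big[\|T_P(G-W)\|^2+\tau^{-1}\|W\|^2\big]\Big).
\end{equation}
Take for $W$ the minimizer in \eqref{eq.dual}, so that \eqref{eq.overlap} is the required bound. Condition \eqref{eq.bdry} then determines
\[
b(\theta)=-x_0s_0-\frac2{s_0}\int_{c_0}^1(G-W)\,dc .
\]
Since $G-W$ has mean zero, the integral is at most $\|G-W\|\sqrt{1-|c_0|}\le\|G-W\|s_0$ in modulus. As $x_0s_0=x_0\sech x_0$, the function $b$ is bounded.

\subsection{The lower pole}

Put $d=N'-N$. We use two elementary facts here and at the upper pole.
\begin{itemize}
\item[(a)] If $p_n\to0$, then $\mathrm{Bin}(N,p_n)$ and $\mathrm{Bin}(N',p_n)$ are $o(1)$ apart in total variation. Indeed, the second is the first shifted by an independent $\mathrm{Bin}(d,p_n)$ variable. By unimodality the distance is at most $dp_n$ times the largest atom, which is $O(dp_n/\sqrt{Np_n})=O(\sqrt{p_n})$.
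\item[(b)] Two families of $\beta N+1$ independent exponential variables, whose rates have ratios $1+O(n^{-1/2})$, are $O(\sqrt\beta)+o(1)$ apart in total variation. This follows by adding squared Hellinger distances.
\end{itemize}

Let $\theta_n\to0$. The chains \eqref{eq.chain} for $N$ and $N'$ start from binomial laws with $p_n=\sin^2(\theta_n/2)$. For any $\beta\in(0,1/2)$ they start below $\beta N$ with probability tending to one. Coupling the initial levels by (a) and the holding times by (b) shows that their path laws are $o(1)$ apart. Since $\Psi$ and $\Psi'$ are the square roots of these laws, $\|\Psi-\Psi'\|\to0$ and the fidelity tends to one.

\subsection{The upper pole}

Let $\theta_n\to\pi$. The delay and phase of the flash are now random, so $E$ must find them from the lost light before displacing it.

Fix a real $W$ with $\int W=1$ and compact support in $(-1,1)$. For small $\beta$ define $t_n$ by $e^{\kappa t_n}(|w_0|+n^{-1/2})=\beta$. We write $o_\beta$ for quantities which vanish when $n\to\infty$ and then $\beta\to0$.

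\emph{Before time $t_n$.} In Lemma \ref{lem.amp} we have $w/\beta=(\sqrt n\,w_0+Y_n)/(\sqrt n|w_0|+1)$. Hence, up to $o_\beta$, the state $\varrho$ of block $N$ at time $t_n$ is a mixture of states $\Pi_w$ in the band
\begin{equation}\label{eq.band}
\beta^2\le|w|\le\sqrt\beta .
\end{equation}
The same lemma shows that $l=N-m$ has mean $O(\beta^2N)$ at that time. So $l\le\beta N$ with probability $1-O(\beta)$.

Let $S:\mathcal H_N\to\mathcal H_{N'}$ be the isometry $\ket m\mapsto\ket{m+d}$, which preserves $l$. In terms of $l$, the chain \eqref{eq.chain} starts from $\mathrm{Bin}(N,\cos^2(\theta_n/2))$ and jumps upwards at rate $(l+1)(N-l)/n$. By (a) and (b), the paths of $l$ on $[0,t_n]$ for $N$ and $N'$ can be coupled to agree with probability $1-o_\beta$. The joint vectors $\Xi,\Xi'$ of atoms and light at time $t_n$ therefore satisfy $\|S\Xi-\Xi'\|=o_\beta$.

By the Markov property of \eqref{eq.qsde}, the later light is produced by applying $V_N$ or $V_{N'}$ to the atoms. So for any contraction $E$ on the light lost after $t_n$,
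\[
\langle\Psi',E\Psi\rangle=\Tr(\varrho X)+o_\beta,\qquad X:=S^*V_{N'}^*EV_N .
\]
It remains to choose one $E$ for which $\Tr(\Pi_wX)$ is asymptotically real and at least \eqref{eq.overlap}, uniformly on the band \eqref{eq.band}.

\emph{The operation on the lost light.} Restart the clock at $t_n$. From now on $\theta$ denotes an angle in the band. If $\beta$ is small, the modes $f_\theta$ are time translates of one another and vanish on $[0,1]$.

For $z\in\mathbb C$ put $\hat\phi=\arg z$. Let $\hat\theta$ be the angle in the band for which $\sqrt{(1-\eta)n}\,|\Gamma_r|$ is closest to $|z|$. With $\ket z$ the coherent vectors of the lost mode $1_{[0,1]}$, define
\[
E=\int e^{-id\hat\phi}\,\proj z\otimes D\big(e^{i\hat\phi}f_{\hat\theta}\big)\,\frac{d^2z}\pi .
\]
This is a contraction by the Cauchy--Schwarz inequality. It raises the photon number by $d$, and $S$ raises $M$ by $d$. Hence $X$ commutes with $M$, and it suffices to consider $\omega=(\theta,0)$. The limits below also hold along convergent sequences of angles, which gives uniformity.

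Define $\theta'$ by $N'\cos^2(\theta'/2)=N\cos^2(\theta/2)$. The corresponding binomial laws of $l$ have equal means and asymptotically equal variances. The local central limit theorem gives $S\ket{N,(\theta,0)}=\ket{N',(\theta',0)}+o(1)$.

The two pulses satisfy \eqref{eq.shift} for some $\gamma$, and their photon numbers differ by $n(\|\alpha'\|^2-\|\alpha\|^2)=d$. Dividing by $\sqrt n$ and taking the limit gives $\int_{c_0}^1(G+\gamma c)\,dc=1$. Since $W$ is supported in $[c_0,1]$, condition \eqref{eq.bdry} holds.

Now conjugate $E$ by the mean displacement $D(\sqrt n\,\alpha)$. This shifts the argument of $\hat\theta$ and $\hat\phi$ by $\sqrt{(1-\eta)n}\,\Gamma_{N/n}(w)$. For each fixed $z$ we then have $\hat\theta\to\theta$ and $\hat\phi=O(n^{-1/2})$. By the Weyl relations, the integrand also acquires the phase
\[
2\sqrt{(1-\eta)n}\;\mathrm{Im}\langle\alpha,e^{i\hat\phi}f_{\hat\theta}\rangle=h\sqrt n\,\sin\hat\phi\,\Big(\int W+o(1)\Big)=d\cdot\hat\phi+o(1),
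\]
which cancels the factor $e^{-id\hat\phi}$. By dominated convergence, the conjugated operator tends weakly to $D(f_\theta)$.

The vectors on its two sides converge in norm by Proposition \ref{prop.pure}. Thus $\Tr(\Pi_wX)$ has the limit computed between the poles, and this is at least \eqref{eq.overlap}. Letting $\beta\to0$, and then optimizing over $W$ by Lemma \ref{lem.var}, completes the proof. \qed

\end{document}
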